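# Why the Filter Squares: Exact Rates for Randomized and Greedy Sample Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtering estimator of Prasad, Balakrishnan and Ravikumar repeatedly deletes one sample, drawn with probability proportional to its squared projection on the leading principal component. We ask what happens when the square is replaced by another power $s\in[1,\infty]$. The case $s=\infty$ is the natural deterministic rule, which deletes the most extreme sample. We determine the worst-case high-confidence error up to universal constants for every $s$, as a function of the stopping threshold. The square is the only power that is sub-Gaussian under bounded covariance. Larger powers lose a factor $p^{1/2-1/s}$ in dimension $p$, and smaller powers lose a factor $\log(1/\delta)^{1/s-1/2}$ at confidence $1-\delta$. Tuning the threshold reduces each loss to its square root, and on contaminated data no stopping rule does better. In particular, greedy deletion loses $\sqrt p$ at the usual threshold and $p^{1/4}$ at the best one.

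## 1 Introduction

Large data sets contain extreme observations, and a simple way to protect an average from them is to delete a few before averaging. In high dimensions, a filter finds the samples to delete by projecting on the direction of largest empirical variance [2, 3, 4]. Prasad, Balakrishnan and Ravikumar [1] showed that one such filter is useful in both standard models of robustness.

**Heavy-tailed model.** We observe $n$ independent samples from a distribution $P$ on $\mathbb R^p$ with mean $\mu$ and covariance $\Sigma\preceq I$. With $L=\log(1/\delta)$, the optimal error at confidence $1-\delta$ is the sub-Gaussian rate $\sqrt{(p+L)/n}$ [5]. The guarantee for the geometric median-of-means is $\sqrt{pL/n}$ [6].

**Huber's $\epsilon$-contamination model.** The samples come from $(1-\epsilon)P+\epsilon Q$, where $Q$ is arbitrary. This adds $\sqrt\epsilon$ to the optimal error.

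The filter of [1] deletes a single sample at each step, and chooses it at random with weight equal to its squared projection. If a large projection is evidence against a sample, one might expect to do better by favoring large projections more strongly, or by always deleting the largest. *How does the error depend on the deletion rule, and is the randomness needed?*

**Contributions.** We answer this for weights $|\text{projection}|^s$ with $1\le s\le\infty$. Powers are the natural family because their deletion probabilities do not depend on the unit of measurement. Suppose the inliers have covariance at most $I$, and the filter stops once the largest variance is below $\Lambda$. Let $k\ge p$ bound the number of outliers plus $L$. We show that the worst-case error has order

$$
\Big(\sqrt\Lambda+\frac{D}{\sqrt\Lambda}\Big)\sqrt{\frac kn},
\qquad
D=D_s(p,k):=\begin{cases}k^{1/s-1/2},&1\le s\le2,\\ p^{1/2-1/s},&2\le s\le\infty.\end{cases}
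\tag{1}
$$

The lower bounds hold with exact eigenvectors and any tie-breaking. We also construct data on which every iterate has error at least of order $\sqrt{Dk/n}$, so even a stopping rule that knows the answer cannot remove the loss.

**Related work.** Random deletion in proportion to squared projections, and its martingale analysis, go back to Xu, Caramanis and Mannor [7]. Diakonikolas, Kane and Pensia [8] proved that filtering is sub-Gaussian up to a logarithm. They, and Hopkins, Li and Zhang [9], removed the logarithm by first averaging in blocks. Later work obtained it without blocks for stability-based estimators [10, 11]. The filtering and reweighting methods in these papers all use quadratic scores, and we claim no novelty for the case $s=2$.

Diakonikolas and Kane [12] compare random thresholds, independent deletion and deterministic down-weighting, which all remove mass in proportion to the same score. Deleting the highest scores is classical in one dimension [13] and is used in implementations of spectral defenses [14, 15]. We know of no previous determination of the worst-case error of one-at-a-time deletion for any $s\ne2$.

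**Notation and some definitions.** Data sets are multisets in $\mathbb R^p$, with $p\ge2$. The mean and covariance of a set $S$ are $\theta_S$ and $\Sigma_S$. We write $\|\cdot\|$ for the Euclidean and operator norms. If $z$ is indexed by samples, $\|z_A\|_s$ is the $\ell_s$ norm of its restriction to $A$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote sufficiently small and sufficiently large universal constants. None of these depends on $s$.

## 2 A Family of Filters

> **Algorithm 1:** $\mathrm{Filter}_s(S,\Lambda)$
>
> 1. Compute the largest eigenvalue $\lambda$ of $\Sigma_S$ and a unit eigenvector $v$.
> 2. If $\lambda<\Lambda$, return $\theta_S$.
> 3. Set $z_i=\langle v,x_i-\theta_S\rangle$ for $x_i\in S$.
> 4. Delete one sample, chosen with probability proportional to $|z_i|^s$. If $s=\infty$, delete a sample with largest $|z_i|$. Go to step 1.

As in [1], we first fix the data and a subset $G$ of inliers, and rescale so that $\Sigma_G\preceq I$. The estimator of [1] is then $\mathrm{Filter}_2(S,32)$.

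**Theorem 1.** *Let $S$ have $n$ points, let $G\subseteq S$ satisfy $\Sigma_G\preceq I$, and let $\Lambda\ge4$. Let $k\ge n-|G|+\log(1/\delta)$, and suppose also that $k\ge p$ if $s<2$. Put $D=D_s(p,k)$ and assume $(1+D^2/\Lambda)k\le cn$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$
\|\widehat\theta-\theta_G\|\lesssim\Big(\sqrt\Lambda+\frac D{\sqrt\Lambda}\Big)\sqrt{\frac kn}.
$$

**Remark:** The first term comes from outliers that survive, and the second from inliers that are deleted. For $s=2$ we have $D=1$ and recover the guarantee in [1]. The square is special because the assumption on $G$ bounds $\sum z_i^2$ over the inliers from above, while the stopping test bounds it over the outliers from below. Any other power requires a change of norm.

## 3 Matching Lower Bounds

The next result shows that the algorithm really pays for this change of norm. By the *unstopped run* we mean the sequence $S_0,S_1,\ldots$ obtained by omitting step 2 and continuing until all remaining points coincide.

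**Theorem 2.** *Let $m\ge p$ be an integer and put $D=D_s(p,m)$. In each case below there is a set of $n$ points, with a subset $G$ satisfying $n-|G|\le m$ and $\Sigma_G\preceq I$, on which the stated event has probability at least $e^{-2m}$. For $s=\infty$ it has probability one.*

*(a) If $\Lambda\ge4$ and $(1+D^2/\Lambda)m\le cn$, the event is*

$$
\|\widehat\theta-\theta_G\|\gtrsim\Big(\sqrt\Lambda+\frac D{\sqrt\Lambda}\Big)\sqrt{\frac mn}.
$$

*(b) If $D\ge C$ and $Dm\le cn$, the event is that the unstopped run satisfies*

$$
\min_t\|\theta_{S_t}-\theta_G\|\gtrsim\sqrt{\frac{Dm}n}.
$$

**Remark:** Part (a) matches Theorem 1 with $k\asymp m$. Part (b) matches it with $\Lambda=D$, and covers every stopping rule, including the fixed number of steps used in the experiments of [1]. For greedy deletion with $\Lambda=32$, an outlier fraction of order $1/p$ already causes constant error.

For $s>2$, we place the outliers at the rows of a Hadamard matrix, so that the same outliers inflate the variance of every coordinate. Each coordinate axis carries a few inliers that lie farther out along that axis. The leading eigenvector keeps moving between the axes, and the filter keeps deleting those inliers.

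The main difficulty is to control this eigenvector. The eigenvalues are nearly tied, and recentering can perturb the covariance by much more than their gaps. We use the sign of the perturbation to show that one coordinate of the eigenvector always carries a constant share of its $\ell_1$ norm.

For $s<2$, two dimensions suffice. A single distant outlier can survive long enough for many inliers to be deleted in its place.

Although greedy deletion fails, randomness can be replaced by one number of memory per sample. Give each sample a *load*, initially zero. In step 4, raise each remaining load at rate $z_i^2$ until one reaches $1$, and delete that sample. Loads carry over between steps.

**Proposition 3.** *Suppose $\Sigma_G\preceq I$, $m=n-|G|\le cn$ and $\Lambda\ge4$. This deterministic rule deletes at most $3m$ inliers, and $\|\widehat\theta-\theta_G\|\lesssim\sqrt{\Lambda m/n}$.*

This is a hard-deletion version of the known down-weighting argument [12], using the pricing idea of Bar-Yehuda and Even [16].

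## 4 Consequences for the Two Models

Let $r_s(\Lambda)$ be the smallest $r$ such that Algorithm 1 satisfies $\|\widehat\theta-\mu\|\le r$ with probability at least $1-\delta$, for every $P$ with $\Sigma\preceq I$ and every $Q$. The probability is over $n$ independent samples from $(1-\epsilon)P+\epsilon Q$ and the deletions. In this section $k=\epsilon n+p+L$ and $D=D_s(p,k)$.

**Corollary 4.** *If $\Lambda\ge C$ and $(1+D^2/\Lambda)k\le cn$, then $r_s(\Lambda)$ is at most a constant multiple of (1).*

### 4.1 Heavy-Tailed Estimation

**Corollary 5.** *Let $\epsilon=0$.*

*(a) Let $\Lambda$ be a sufficiently large constant, on which the other constants may depend. If $L\ge Cp\log p$ and $D^2L\le cn$, then*

$$
r_s(\Lambda)\asymp\begin{cases}L^{1/s}/\sqrt n,&1\le s\le2,\\ p^{1/2-1/s}\sqrt{L/n},&2\le s\le\infty.\end{cases}
$$

*(b) If $D\ge C$, $L\ge Cp\log p\log D$ and $DL\le cn$, then every stopping rule has worst-case error $\gtrsim\sqrt{DL/n}\,/\log D$ at confidence $1-\delta$.*

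**Remark:** At a constant threshold, greedy deletion has error of order $\sqrt{pL/n}$, which is the guarantee for the geometric median-of-means. By part (b), no stopping rule makes any power $s\ne2$ sub-Gaussian.

### 4.2 Huber's $\epsilon$-contamination

**Corollary 6.** *Let $\epsilon=L/n$ and $L\ge Cp\log p$. Under the conditions of Corollary 4,*

$$
r_s(\Lambda)\asymp\big(\sqrt\Lambda+D/\sqrt\Lambda\big)\sqrt\epsilon .
$$

*If $D\ge C$ and $D\epsilon\le c$, the best worst-case error over all stopping rules has order $\sqrt{D\epsilon}$, and $\Lambda=D$ attains it.*

**Discussion.** Table 1 gives the factor by which each rule exceeds $\sqrt{k/n}$ in Theorems 1 and 2.

| Deletion rule | Constant threshold | Best stopping rule |
|---|---|---|
| $1\le s<2$ | $k^{1/s-1/2}$ | $k^{1/(2s)-1/4}$ |
| $s=2$ | $1$ | $1$ |
| $2<s<\infty$ | $p^{1/2-1/s}$ | $p^{1/4-1/(2s)}$ |
| Greedy | $p^{1/2}$ | $p^{1/4}$ |

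*Table 1: Worst-case loss factors, up to universal constants.*

## 5 Conclusion

We determined how the error of one-at-a-time filtering depends on the power in its deletion rule. The square is the only optimal power. Larger powers lose in the dimension, and smaller powers lose in the confidence level.

Our lower bounds for finite $s$, and those for independent samples, concern small $\delta$. They do not determine the asymptotic bias at a fixed confidence level. It also remains open which powers are optimal when higher moments are bounded.

## References

1. A. Prasad, S. Balakrishnan, P. Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.
2. A. Klivans, P. Long, R. Servedio. Learning halfspaces with malicious noise. *JMLR*, 2009.
3. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
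4. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.
5. G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.
6. S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
7. H. Xu, C. Caramanis, S. Mannor. Outlier-robust PCA: the high-dimensional case. *IEEE Trans. Inform. Theory*, 2013.
8. I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618, 2020.
9. S. Hopkins, J. Li, F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. arXiv:2007.15839, 2020.
10. Y. Cherapanamjeri, D. Lee. Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306, 2024.
11. R. Oliveira, Z. Rico, P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.
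12. I. Diakonikolas, D. Kane. Recent advances in algorithmic high-dimensional robust statistics. arXiv:1911.05911, 2019.
13. B. Rosner. Percentage points for a generalized ESD many-outlier procedure. *Technometrics*, 1983.
14. I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, A. Stewart. Sever: a robust meta-algorithm for stochastic optimization. *ICML*, 2019.
15. B. Tran, J. Li, A. Madry. Spectral signatures in backdoor attacks. *NeurIPS*, 2018.
16. R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 1981.
17. J. Depersin, G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 2022.
18. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proofs

### A.1 Proof of Theorem 1

Translate so that $\theta_G=0$, and let $m=n-|G|\le k$. For the current set $S$, write $H=S\cap G$ and $B=S\setminus G$. We follow the algorithm until it returns or has deleted $n/4$ inliers, so that $|H|\ge n/2$ throughout. We will show that it returns first.

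**Deterministic bounds.** Since $\sum_Gx_ix_i^T\preceq nI$,

$$
\sum_H(x_i-\theta_H)(x_i-\theta_H)^T\preceq nI,
\qquad
\|\theta_H\|=\frac{\|\sum_{G\setminus H}x_i\|}{|H|}\le2\sqrt{\frac{|G\setminus H|}{n}}\le2.
\tag{2}
$$

For an inlier, $z_i=\langle v,x_i-\theta_H\rangle+\Delta$, where $\Delta=\langle v,\theta_H-\theta_S\rangle$. The projections sum to zero, so $|H|\Delta=-\sum_Bz_i$. Hölder's inequality gives

$$
n^{1/s}|\Delta|\le2(k/n)^{1-1/s}\|z_B\|_s,
\qquad
\|z_H\|_2^2\le n+|H|\Delta^2\le n+\|z_B\|_2^2.
\tag{3}
$$

If the algorithm does not return, then $\|z\|_2^2\ge\Lambda n/2$. Since $\Lambda\ge4$, it follows that

$$
\|z_B\|_2^2\ge\Lambda n/8.
\tag{4}
$$

If it does return, the variance between the groups $H$ and $B$ is at most $\Lambda$ in every direction. Thus $\|\theta_S-\theta_H\|^2\le\Lambda|B|/|H|$, and

$$
\|\widehat\theta\|\le\sqrt{2\Lambda m/n}+\|\theta_H\|.
\tag{5}
$$

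Put $K=(1+D^2/\Lambda)k\le cn$. It suffices to show that fewer than $n/4$ inliers are deleted and that $\|\theta_H\|\lesssim\sqrt{K/n}$ at the end. We use a weighted form of the martingale argument in [1, 7].

**Lemma 7.** *Let $s<\infty$. Fix weights $\omega_i\in[0,1]$ on $G$ and a number $\rho\ge1$. Suppose that $\sum_H\omega_i|z_i|^s\le\rho\|z_B\|_s^s$ at every deletion. With probability at least $1-e^{-x}$, the deleted inliers have total weight at most $4\rho(m+x)$.*

*Proof.* Let $W_t$ be the deleted weight and $N_t$ the number of deleted outliers after $t$ steps. If the next deletion has distribution $\pi$, then $\exp(W_t/(4\rho)-N_t)$ is multiplied in expectation by at most

$$
1+\frac1{2\rho}\sum_H\pi_i\omega_i-(1-e^{-1})\pi(B)\le1.
$$

Apply Markov's inequality to this supermartingale at the final time, and use $N_t\le m$. ∎

**Case 1: $s\ge2$.** Let $a=\sqrt{\Lambda n/(8k)}$, which is at least $16$ for small $c$. By (4),

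$$
\|z_B\|_s\ge k^{1/s-1/2}\|z_B\|_2\ge k^{1/s}a.
$$

Call an inlier *near* if its norm is at most $R=ap^{1/s}/8$. At most $np/R^2=512kD^2/\Lambda$ inliers are not near.

Let $A$ be the set of remaining near inliers. For these points $|\langle v,x_i-\theta_H\rangle|\le R+2\le2R$. Interpolating between this bound and (2), and using (3), we get

$$
\frac{\|z_A\|_s}{\|z_B\|_s}
\le\frac{n^{1/s}(2R)^{1-2/s}}{k^{1/s}a}+2\sqrt{\frac kn}
\le\frac14\Big(\frac{128D^2}\Lambda\Big)^{1/s}+\frac14
\le\frac12\rho^{1/s},
$$

where $\rho=1+128D^2/\Lambda$.

If $s=\infty$, no near inlier is ever deleted. Otherwise, apply Lemma 7 with weight one on near inliers and zero on the others. With probability at least $1-\delta$, at most $4\rho k$ near inliers are deleted. In both cases the total number of deleted inliers is $O(K)<n/4$, and (2) gives $\|\theta_H\|\lesssim\sqrt{K/n}$.

**Case 2: $1\le s<2$.** Here counting deletions is not enough, so we also bound their effect in each direction. By (4), $\|z_B\|_s\ge\|z_B\|_2\ge\sqrt{\Lambda n/8}$. For weights $\omega_i\in[0,1]$, put $V=\sum_G\omega_i^2$. Since $2/(2-s)\ge2$, Hölder's inequality with (2) and (3) gives

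$$
\sum_H\omega_i|z_i|^s
\le2V^{1-s/2}n^{s/2}+2n|\Delta|^s
\le\big(16V^{1-s/2}\Lambda^{-s/2}+8\big)\|z_B\|_s^s.
$$

Also $K\ge k^{2/s}/\Lambda$, so $k\Lambda^{-s/2}\le K^{s/2}$. Lemma 7 shows that, with probability at least $1-e^{-3k}$,

$$
\sum_{G\setminus H}\omega_i\lesssim k+V^{1-s/2}K^{s/2}.
\tag{6}
$$

Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^p$ points, and put $\beta=\sqrt{K/n}$. Apply (6) to $\omega_i=1$, and to $\omega_i=\min(1,\beta|\langle u,x_i\rangle|)$ for every $u\in\mathcal N$. The total failure probability is at most $(5^p+1)e^{-3k}\le\delta$.

The first choice shows that the number of deleted inliers is $O(k+n(K/n)^{s/2})<n/4$. For the other choices $V\le K$, so the deleted weight is $O(K)$. Since $\beta|\langle u,x_i\rangle|\le\omega_i+\beta^2\langle u,x_i\rangle^2$,

$$
\sum_{G\setminus H}|\langle u,x_i\rangle|\lesssim K/\beta=\sqrt{Kn}
\qquad(u\in\mathcal N).
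$$

The identity in (2) now gives $\|\theta_H\|\lesssim\sqrt{K/n}$. ∎

### A.2 Proof of Theorem 2

Both parts follow from one construction, in which $\gamma$ sets the variance added by the outliers.

**Lemma 8.** *There is a universal $c_0\in(0,1)$ with the following property. Let $m\ge p$ and $D=D_s(p,m)$. Suppose $1\le\gamma\le c_0D^2$ and $(1+D^2/\gamma)m\le cn$. There is a set of $n$ points, with between $m/2$ and $m$ outliers, such that with probability at least $e^{-2m}$ (one if $s=\infty$) the unstopped run has a time $t_0$ satisfying:*

1. *For $t<t_0$, we have $\|\Sigma_{S_t}\|\ge2\gamma$ and $\|\theta_{S_t}-\theta_G\|\gtrsim\sqrt{\gamma m/n}$.*
2. *For $t\ge t_0$, we have $\|\theta_{S_t}-\theta_G\|\gtrsim D\sqrt{m/(\gamma n)}$.*

*The data take at most $2p$ nonzero values, each at most $m^2$ times, and*

$$
\frac1{|G|}\sum_Gx_ix_i^T\preceq\frac12I,
\qquad
\sum_{i\notin G}x_ix_i^T\preceq4\gamma nI.
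\tag{7}
$$

For part (a), first suppose $\Lambda\le c_0D$, and take $\gamma=\Lambda$. The algorithm cannot return before $t_0$. Since $D/\sqrt\Lambda\ge\sqrt\Lambda$, the second conclusion gives the claim.

If instead $\Lambda>c_0D$, then $D/\sqrt\Lambda\lesssim\sqrt\Lambda$. Place all inliers at the origin and $m$ outliers at one point of squared norm $\Lambda n/(2m)$. The algorithm returns immediately, with error $\sqrt{\Lambda m/(2n)}$. This data set also satisfies (7) with $\gamma=\Lambda$.

For part (b), take $\gamma=D$, which is allowed when $D\ge1/c_0$. ∎

### A.3 Proof of Lemma 8

We index the coordinates from zero. The inliers consist of $N$ nonzero points, called *targets*, and a *bulk* at the origin. In both constructions below,

$$
N\asymp mD^2/\gamma,\qquad N+m\le n/100.
$$

Write $T$ for the remaining targets and $B$ for the outliers. Call a state *early* if all outliers remain, $|T|>N/2$, and $|S|\ge0.9n$. We prove that every early state satisfies

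$$
\|\Sigma_S\|\ge2\gamma,
\qquad
\|z_B\|_s\le\tfrac12(m/N)^{1/s}\|z_T\|_s.
\tag{8}
$$

Throughout, $y=\sum_Sx_i$ and $w=y/\sqrt{|S|}$, so that $|S|\Sigma_S=\sum_Sx_ix_i^T-ww^T$.

**Construction for $s\ge2$.** Decrease $p$ to a power of two, and then $m$ to a multiple of $p$. Each changes by a factor of at most two. Take a $p\times p$ Hadamard matrix whose first row and first column consist of ones, and set

$$
a^2=\frac{2\gamma n}m,\qquad b=84\,a\,p^{1/s},\qquad M=\Big\lfloor\frac n{10b^2}\Big\rfloor.
$$

We have $n/b^2\asymp(m/p)D^2/\gamma$, so $M\ge1$ when $c_0$ is small. Also $M\le m$. Choose $b_1,\ldots,b_{p-1}\in[b,2b]$ whose squares are linearly independent over the rationals.

The outliers are $m/p$ copies of $-ah$ for each row $h$. The targets are $M$ copies of $b_je_j$ for each $j\ge1$. Thus $N=(p-1)M$, and

$$
\sum_Bx_ix_i^T=2\gamma nI,\qquad\sum_Bx_i=-ma\,e_0.
$$

In particular, (7) holds.

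Consider an early state with $n_j$ targets on axis $j$. Put $q_j=n_jb_j^2$ and $q_0=0$. Then

$$
|S|\Sigma_S=2\gamma nI+\operatorname{diag}(q)-ww^T,
\qquad y_0=-ma,\quad y_j=n_jb_j.
$$

The nonzero $q_j$ are distinct. Let $q_J$ be the largest, and let $\nu$ be the largest eigenvalue of $\operatorname{diag}(q)-ww^T$. Testing on $e_J$ gives

$$
\nu\ge q_J(1-n_J/|S|)\ge3q_J/4>0,
$$

which proves the first part of (8). For $i\ne J$, the span of $e_i$ and $e_J$ contains a unit vector orthogonal to $w$. Hence $\nu\ge q_i$.

Choose the sign of $v$ so that $\tau=\langle w,v\rangle\ge0$. The eigenvector equation reads

$$
(q_i-\nu)v_i=\tau w_i.
\tag{9}
$$

If $\tau=0$, then $v=\pm e_i$ for the unique index with $q_i=\nu>0$. But then $w_i\ne0$, which contradicts $\tau=0$. So $\tau>0$. Multiplying (9) by $v_i$ shows that $w_iv_i\le0$ for every $i\ne J$. Therefore

$$
\tau+\sum_{i\ne J}|w_iv_i|=w_Jv_J,
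\tag{10}
$$

and in particular $v_J>0$. We use (10) to bound $\|v\|_1$.

- If $i\ne J$ and $q_i\ge q_J/2$, then $w_i\ge w_J/4$. By (10), these coordinates contribute at most $4v_J$.
- If $q_i<q_J/2$, then $\nu-q_i\ge q_J/4$. By (9) and (10), $|v_i|\le4|w_i|w_Jv_J/q_J\le4|y_i|v_J/(|S|b)$. Since $\|y\|_1\le ma+2Nb\le bn/50$, these coordinates contribute at most $v_J$.

Thus $\|v\|_1\le6v_J$. Equation (10) also controls the centering, because

$$
|\langle v,\theta_S\rangle|=\frac\tau{\sqrt{|S|}}\le\frac{2Mb}{|S|}v_J\le\frac{v_J}{b}\le av_J.
$$

Every outlier therefore has $|z_i|\le7av_J$. Every target on axis $J$ has $|z_i|\ge bv_J/2$. More than half the targets remain, so $q_J\ge Mb^2/2$ and $n_J\ge M/8$. Since $8^{1/s}\le3$,

$$
\frac{\|z_B\|_s}{\|z_T\|_s}
\le\frac{7am^{1/s}}{(M/8)^{1/s}\,b/2}
\le\frac12\Big(\frac m{pM}\Big)^{1/s}
\le\frac12\Big(\frac mN\Big)^{1/s}.
$$

This proves (8). For later use, set $u=p^{-1/2}(1,\ldots,1)$.

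**Construction for $1\le s<2$.** Set

$$
a^2=\frac{\gamma n}m,\qquad A^2=4\gamma n,\qquad b=20Am^{-1/s},\qquad N=\Big\lfloor\frac n{10b^2}\Big\rfloor.
$$

Here $n/b^2\asymp m^{2/s}/\gamma=mD^2/\gamma$, and $1\le N\le m^2$ when $c_0$ is small. The outliers are one copy of $-Ae_1$ and $m-1$ copies of $-ae_0$. The targets are $N$ copies of $be_1$. Again (7) holds.

In an early state, $|S|\Sigma_S=\operatorname{diag}(q_0,q_1)-ww^T$ on these two coordinates, with $q_0=(m-1)a^2\le\gamma n$ and $q_1\ge4\gamma n$. By Cauchy–Schwarz, $y_1^2\le(N+1)q_1$. Hence the largest eigenvalue satisfies $\nu\ge q_1-w_1^2\ge3\gamma n$, which proves the first part of (8).

With $\tau=\langle w,v\rangle\ge0$, equation (9) gives $v_0=-\tau w_0/(\nu-q_0)$. So $w_0v_0\le0$, and hence $\tau\le|w_1v_1|$ and $v_1\ne0$. Since $|y_1|\le Nb+A\le b(N+m)$ and $a|y_0|=q_0$,

$$
|\langle v,\theta_S\rangle|\le\frac{|y_1v_1|}{|S|}\le\frac{b|v_1|}{90},
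\qquad
a|v_0|=\frac{q_0}{\nu-q_0}|\langle v,\theta_S\rangle|\le\frac{b|v_1|}{180}.
$$

It follows that

$$
\|z_B\|_s\le A|v_1|+\frac{m^{1/s}b|v_1|}{60}=\frac{m^{1/s}b|v_1|}{15},
\qquad
\|z_T\|_s\ge\frac{89}{180}N^{1/s}b|v_1|.
$$

This proves (8). Here we set $u=e_1$.

**The run.** The rest of the proof is common to both constructions.

Let $E_1$ be the event that every nonzero point is deleted within $\lfloor n/10\rfloor$ steps. During these steps the bulk outnumbers the nonzero points. The bulk points share one projection, and all projections sum to zero. By Hölder's inequality, the $\ell_s$ norm of $z$ on the bulk is at most its $\ell_s$ norm on the nonzero points, and strictly smaller if $s=\infty$.

While a nonzero point remains, each step therefore deletes one with probability at least $1/2$. There are at most $n/100$ such points, so Hoeffding's inequality gives $\Pr(E_1^c)\le e^{-n/40}$.

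Let $E_2$ be the event that no outlier is deleted from an early state. By (8), in an early state the probability of deleting an outlier is at most $m/N$ times that of deleting a target. Hence

$$
(1+m/N)^{\#\text{deleted targets}}\;\mathbb I\{\text{no outlier has been deleted}\}
$$

is a submartingale, when stopped at the first state that is not early. This gives $\Pr(E_2)\ge(1+m/N)^{-N}\ge e^{-m}$.

Since $m\le n/100$, we obtain $\Pr(E_1\cap E_2)\ge e^{-m}-e^{-n/40}\ge e^{-2m}$. For $s=\infty$, both events are certain.

**The error.** On $E_1\cap E_2$, let $t_0$ be the first time at which at most $N/2$ targets remain. All previous states are early. In those states, coordinate zero of $\theta_S$ has magnitude at least $(m-1)a/n\gtrsim\sqrt{\gamma m/n}$, while that of $\theta_G$ vanishes. With (8), this proves the first conclusion.

For the second, note that every outlier has $\langle u,x\rangle\le0$. On the targets, the values $\langle u,x\rangle$ are positive and within a factor of two of each other. Their sum $Y$ satisfies $Y\gtrsim\sqrt{Nn}$ in both constructions.

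From time $t_0$ on, the remaining targets contribute at most $3Y/4$. On $E_1$, either $|S|\ge0.9n$ or only bulk points remain. Consequently

$$
\langle u,\theta_G-\theta_{S_t}\rangle\ge\frac Yn-\frac{3Y/4}{0.9n}=\frac Y{6n}\gtrsim\sqrt{\frac Nn}\asymp D\sqrt{\frac m{\gamma n}}.\qquad∎
$$

### A.4 Proof of Proposition 3

Bounds (2)–(5) do not depend on the deletion rule. By (3) and (4), $\|z_H\|_2^2\le3\|z_B\|_2^2$ at every deletion with $|H|\ge n/2$. The total load given to inliers is thus at most three times that given to outliers, which is at most $m$. Each deleted inlier has load one, so at most $3m$ are deleted, and $|H|\ge n/2$ persists. The error bound follows from (2) and (5). ∎

## B Additional Proofs

### B.1 Proof of Corollary 4

We need a stability property of independent samples. Results of this type appear in [8, 10, 11]. We include a proof of the form we use, based on the duality argument of [8] and the Gaussian rounding of [17].

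**Lemma 9.** *Let $\xi_1,\ldots,\xi_n$ be i.i.d. and centered, with covariance at most $I$, and let $p\le k\le cn$. With probability at least $1-2e^{-k}$ there is a set $G_0$ with*

$$
n-|G_0|\lesssim k,\qquad
\Big\|\sum_{G_0}\xi_i\xi_i^T\Big\|\lesssim n,\qquad
\Big\|\sum_{G_0}\xi_i\Big\|\lesssim\sqrt{nk}.
$$

*Proof.* Let $f$ be $\ell$-Lipschitz with $f(0)=0$ and $|f|\le F$. Symmetrization, contraction and Bousquet's inequality [18, Chapters 11–12] give, with probability at least $1-e^{-k}$,

$$
\sup_{\|v\|\le1}\Big|\sum_i\big(f(\langle v,\xi_i\rangle)-\mathbb Ef(\langle v,\xi_i\rangle)\big)\Big|
\lesssim\ell\sqrt{np}+\ell\sqrt{nk}+Fk.
$$

Put $U=\sqrt{n/k}$. Apply this to $\min(t^2,U^2)$, and to the function $\psi$ that clips $t$ to $[-U,U]$. Since $|t-\psi(t)|\le t^2/U$, we obtain, for all $\|v\|\le1$,

$$
\sum_i\min(\langle v,\xi_i\rangle^2,U^2)\lesssim n,
\qquad
\Big|\sum_i\psi(\langle v,\xi_i\rangle)\Big|\lesssim\sqrt{nk}.
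$$

For arbitrary $v$, the first sum is $O(n(1+\|v\|^2))$. Average over $v\sim N(0,W)$, where $W\succeq0$ has trace one. Since $\langle v,\xi_i\rangle^2\ge\xi_i^TW\xi_i$ with probability at least $0.3$,

$$
\sum_i\min(\xi_i^TW\xi_i,U^2)\le Cn.
$$

For each $W$, omitting the at most $Ck$ indices with $\xi_i^TW\xi_i>U^2$ leaves a sum of at most $Cn$. By the minimax theorem, there are weights $\omega_i\in[0,1]$ with $\sum(1-\omega_i)\le Ck$ and $\|\sum\omega_i\xi_i\xi_i^T\|\le Cn$.

The set $G_0=\{i:\omega_i\ge1/2\}$ has the first two properties. For every unit $v$,

$$
\Big|\sum_{G_0}\langle v,\xi_i\rangle\Big|
\le\Big|\sum_i\psi(\langle v,\xi_i\rangle)\Big|+U(n-|G_0|)+\frac1U\sum_{G_0}\langle v,\xi_i\rangle^2
\lesssim\sqrt{nk}.\qquad∎
$$

To prove the corollary, draw $n$ samples from $P$ and replace each independently, with probability $\epsilon$, by a draw from $Q$. By Bernstein's inequality, $O(k)$ samples are replaced except with probability $\delta/3$. Apply Lemma 9 to the centered clean samples, noting that $2e^{-k}\le\delta/3$. Remove the replaced indices from $G_0$ to obtain $G$.

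Then $n-|G|\lesssim k$ and $\|\Sigma_G\|\lesssim1$. By Cauchy–Schwarz, $\|\theta_G-\mu\|\lesssim\sqrt{k/n}$. Rescale by a constant, and apply Theorem 1 with failure probability $\delta/3$ and a constant multiple of $k$. ∎

### B.2 Proofs of Corollaries 5 and 6

In both corollaries $k\asymp L$, and the upper bounds follow from Corollary 4. For the lower bounds, we show that an independent sample reproduces a data set from Theorem 2 with sufficient probability.

Fix such a data set, with $m\ge\max(p,p\log p)$. Let $m'\in[m/2,m]$ be its number of outliers. Write $P_G$ and $P_B$ for the empirical laws of its inliers and outliers, and $\widehat P$ for the empirical law of the whole set.

By Stirling's bounds, $n$ draws from $\widehat P$ reproduce the multiset with probability at least

$$
\frac12\prod_j(e\sqrt{n_j})^{-1}\ge\frac12(em)^{-2p}\ge e^{-Cm},
\tag{11}
$$

where the $n_j$ are the multiplicities of the nonzero values. The last step uses $p\log m\le p\log p+m$.

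**Huber's model.** Take $m=\lfloor cL\rfloor\le\epsilon n$. Then $\widehat P=(1-\epsilon)P_G+\epsilon Q$ for a suitable $Q$. By (11), the event in Theorem 2 occurs with probability at least $e^{-(C+2)m}>\delta$. Since $D_s(p,m)\asymp D$, the two parts of Theorem 2 give Corollary 6.

**Heavy tails.** For a large constant $C_1$, let

$$
P=(1-\pi)P_G+\pi P_B,\qquad\pi=\frac{m'}{C_1\gamma n}.
$$

By (7), $P$ has covariance at most $I$, and its mean satisfies

$$
\|\mu-\theta_G\|\le\pi\big(2\sqrt{\gamma n/m'}+1\big)\le\frac3{C_1}\sqrt{\frac mn}.
$$

For large $C_1$, this is at most half of either lower bound in Theorem 2.

Replacing $\widehat P$ by $P$ multiplies the probability of the multiset by at least $(C_1\gamma)^{-m}$. The lower bounds therefore hold for estimating $\mu$ with probability at least $\exp(-Cm\log(2\gamma))$.

For Corollary 5(a), $\gamma=\Lambda$ is a constant, and we take $m=\lfloor cL\rfloor$. For part (b), take $m=\lfloor cL/\log D\rfloor$ and $\gamma=D_s(p,m)\le D$. In both cases the probability exceeds $\delta$. In part (b), $D_s(p,m)\gtrsim D/\sqrt{\log D}$, so Theorem 2(b) applies and gives error

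$$
\gtrsim\sqrt{\frac{D_s(p,m)\,m}n}\gtrsim\frac1{\log D}\sqrt{\frac{DL}n}.\qquad∎
$$
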